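# EXACT MINIMAX DIMENSION LIMITS FOR SELECTION IN GENERALIZED ADDITIVE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

This paper determines how many covariates a sparse generalized additive partial linear model can contain before its nonzero components can no longer be identified from $n$ observations. The covariates are bounded, and their unknown joint law is restricted only by an identifiability margin $\Delta$. For the response we specify only the conditional mean and a bound on the conditional variance. With a fixed margin and bounded model size, the worst-case limit on the number $p$ of covariates is $\log p=nC(\Delta)$, where $C(\Delta)$ solves a Kullback–Leibler minimization for a single observation. With a vanishing margin in truncated quasi-likelihood units, and under a condition on sparsity and smoothness, the limit is $\log p=n\Delta/4$. The converse statements count the linear covariates. Both limits are attained by an exhaustive sequential weighting scheme, whereas best subset selection and least squares with a common penalty on each coefficient can fail once $\log p$ exceeds $n\Delta/8$. For Gaussian errors of known variance and a known model size $p^{o(1)}$, the constant $1/4$ is attained for every fixed design matrix.

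## 1. INTRODUCTION

A generalized additive partial linear model (GAPLM) lets some covariates act linearly on a transformed mean and lets the others act through unknown smooth functions. The analyst supplies only a link and a variance function, so binary, count, and continuous responses are treated together. Generalized linear models, additive models, and partially linear models are special cases.

Wang, Liu, Liang, and Carroll (2011) developed spline estimation and variable selection for the GAPLM in fixed dimension. Lian and Liang (2013) let both sets of covariates grow exponentially, following the two-step approach of Huang, Horowitz, and Wei (2010). With signals of fixed size, a restricted eigenvalue condition, and exponential noise tails, their adaptive LASSO analysis allows $\log p$ up to the order $n^{(d+1)/(2d+1)}$, where $d$ is the smoothness of the components. This leaves open how large $p$ can really be, and whether a penalized fit can reach the limit.

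The order of the answer is known in related models. It is governed by the identifiability margin $\Delta$, the squared distance from the truth to a competing model per omitted covariate. Conditions of the form $\log p\lesssim n\Delta$ are sufficient and, up to constants, necessary; see Wainwright (2009), Shen, Pan, and Zhu (2012), Guo, Zhu, and Fan (2020), and Gao and Aragam (2025). Wahl (2014) treats additive models. Best subset selection is the benchmark in this work, although Gao, Tai, and Aragam (2023) improve on it for certain structured designs.

Exact thresholds are known when the design is essentially specified. Jin, Kim, and Rao (2011) and Scarlett and Cevher (2017) assume independent covariates, and Ji and Jin (2012) assume a sparse Gram matrix. Butucea and Stepanova (2017) and Butucea, Ndaoud, Stepanova, and Tsybakov (2018) work in Gaussian sequence models. To our knowledge, no exact threshold has been obtained under the margin condition alone, even for Gaussian linear regression.

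We obtain such thresholds for the GAPLM with bounded covariates and two conditional moments of the response. Theorem 1 gives the critical exponent $C(\Delta)$ for a fixed margin and bounded model size. Theorem 2 shows that the critical value of $\log p$ is $n\Delta/4$ for a vanishing, truncated margin, provided that the entropy of each submodel is of smaller order. Theorem 3 gives the same constant for every fixed design with Gaussian errors, when the variance and the model size $p^{o(1)}$ are known. Theorem 4 shows that best subset selection can need twice as many observations, so a different selection principle is required.

Our selector updates weights on candidate models one observation at a time. A Bayes update stops rewarding the truth when its competitors surround it, because their average prediction is then correct. We add a charge for disagreeing with the current average. The log weight of the truth then grows in proportion to its mean squared distance from the competitors, however they are arranged.

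Several ingredients are borrowed. Sequential weighting is classical (Cesa-Bianchi and Lugosi, 2006), and Audibert (2009) uses variance corrections in such schemes. Our treatment of heavy tails is in the spirit of Catoni (2012). Deriving an update rule from an information inequality by minimax duality follows Lattimore and György (2021) and Xu and Zeevi (2023). The last stage is a median-of-means tournament (Lugosi and Mendelson, 2020), and the converses use the change of measure of Verdú and Han (1994). The factor of two parallels the gap between capacity and cutoff rate for very noisy channels (Gallager, 1968).

Section 2 presents the model, the selector, and the thresholds. Section 3 compares the selector with penalized estimators, and Section 4 concludes. All proofs are in the Appendix.

## 2. ESTIMATION METHODS AND ASYMPTOTICS

Let $Z=(W,X)$ with $W\in[0,1]^{p_1}$ and $X\in[-1,1]^{p_2}$, and put $p=p_1+p_2$. A set $T$ of covariates is *admissible* if it contains at most $s_1$ coordinates of $W$ and at most $s_2$ coordinates of $X$. We take $s_2\ge1$ and write $s=s_1+s_2$.

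Fix $I=[-M,M]$. Let $\mathcal H_T$ be the class of predictors

$$m(Z)=c+\sum_{j}\alpha_j(W_j)+\sum_{j}\beta_jX_j \tag{1}$$

that involve only covariates in $T$ and map the whole covariate domain into $I$. Each $\alpha_j$ integrates to zero over $[0,1]$ and lies in a fixed Hölder ball of order $d>0$ centered at zero.

Let $h=g^{-1}$ be the inverse link, $V$ the variance function, and $\mathcal Y\subseteq\mathbb R$ the closed set of possible responses. All three are known. For $x\in I$, let $\mathcal F(x)$ be the set of laws on $\mathcal Y$ with mean $h(x)$ and variance at most $V(h(x))$. Write $\omega(x)=h'(x)^2/V(h(x))$.

(A1) The function $h$ has a positive continuous derivative on $I$, and $V$ is positive and continuous on $h(I)$. Either $\mathcal Y=\mathbb R$, or $\mathcal Y$ carries a natural exponential family with variance function $V$ whose open mean space contains $h(I)$.

(A2) The observations $(Z_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. For some admissible $S$ and some $m_0\in\mathcal H_S$, the conditional law of $Y$ given $Z$ belongs to $\mathcal F(m_0(Z))$.

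Least squares, logistic, and Poisson regression all satisfy (A1). In (A2), the shape of the conditional law may depend on all $p$ covariates.

We call selection *possible* over a sequence of classes of laws if some selector has $\inf_P P(\hat S=S)\to1$. We call it *impossible* if every selector, randomized or not, has $\inf_P P(\hat S=S)\to0$. On the event $\hat S=S$, the spline quasi-likelihood fit on $\hat S$ equals the oracle fit. The refitted estimator therefore inherits any limit theorem that holds for the oracle estimator.

### 2.1. Sequentially Weighted Selector

An *update rule* assigns to each finitely supported probability $\nu$ on $I$ a positive function $\Lambda_\nu(x,y)$ such that $\int\Lambda_\nu(x,y)\,\nu(dx)=1$ for every $y$. Our basic example, for a large enough scale $\sigma$, is

$$\Lambda^\sigma_\nu(x,y)=\frac{1+t\tilde y+t^2\tilde y^2/3-7(t^2-v)/12}{1+v\tilde y^2/3}, \tag{2}$$

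where

$$\bar\mu=\int h\,d\nu,\qquad t=t(x)=\frac{h(x)-\bar\mu}{\sigma},\qquad v=\int t^2\,d\nu,\qquad \tilde y=\frac{y-\bar\mu}{\sigma}.$$

With $1/3$ in place of $7/12$, this rule would imitate a Bayes update. The additional $1/4$ is the charge for disagreement.

Choose an update rule, minimal sup-norm $\delta$-nets $\mathcal N_T\subseteq\mathcal H_T$, a subsample size $n_1<n$, and thresholds $\chi,a>0$. The selector has three steps.

*Step 1 (weighting).* For $k\le s$ and a set $A$ with $|A|<k$, let $\Theta$ consist of all pairs $(T,m)$ with $T\supset A$ admissible, $|T|=k$, and $m\in\mathcal N_T$. Start from the uniform distribution $\pi_0$ on $\Theta$. For $i\le n_1$, let $\nu_i$ be the law of $m(Z_i)$ under $\pi_{i-1}$, and set

$$\pi_i(T,m)=\pi_{i-1}(T,m)\,\Lambda_{\nu_i}(m(Z_i),Y_i).$$

We say that $A$ *nominates* $j\notin A$ if $n_1^{-1}\sum_{i\le n_1}\pi_{i-1}(j\in T)\ge\chi$. If $\Theta$ is empty, nothing is nominated.

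*Step 2 (listing).* For each $0\le k\le s$, start from the empty set. Add nominated covariates one at a time, in all possible ways, until the size is $k$. Every run of Step 1 uses the same $n_1$ observations. The *candidates* are the pairs $(T,m)$ with $T$ obtained in this way and $m\in\mathcal N_T$.

*Step 3 (validation).* Split the remaining observations into an odd number of equal blocks. Let $D(m,m')$ be the median of the block averages of $\{Y-h(m(Z))\}^2-\{Y-h(m'(Z))\}^2$. A candidate $(T,m)$ is *acceptable* if $D(m,m')\le a$ for every candidate $(T',m')$. Let $\hat S$ be a smallest $T$ among the acceptable candidates, or the empty set if there are none.

We use two versions of the margin condition. Each is required for all admissible $T$ with $|T|\le|S|$ and all $m\in\mathcal H_T$.

(A3) $E(m-m_0)^2\ge\Delta|S\setminus T|$.

(A4) $E\left[\omega(m_0)\min\{(m-m_0)^2,\tau^2\}\right]\ge\Delta|S\setminus T|$.

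Either condition makes $S$ the unique smallest correct model, and both allow correlations arbitrarily close to one. In (A4), distance is measured in quasi-likelihood units. The truncation prevents the margin from resting on rare observations with large discrepancies.

To state the first threshold, let $\Phi$ be the set of affine maps from $I$ into $I$. A *configuration* is a random vector $(U,Y,\xi,\xi')$ with the following properties:

- $U$ takes finitely many values, and $\xi,\xi'\in I$;
- $\xi'$ is independent of $(\xi,Y)$ given $U$;
- the conditional law of $Y$ given $(U,\xi)$ belongs to $\mathcal F(\xi)$.

Its *cost* is the Kullback–Leibler divergence $\mathrm{KL}\{\mathcal L(U,Y,\xi)\,\|\,\mathcal L(U,Y,\xi')\}$. Define

$$C(\Delta)=\inf\Big\{\text{cost}:\ \min_{\phi\in\Phi}E\{\xi-\phi(\xi')\}^2\ge\Delta\Big\}. \tag{3}$$

Here $\xi$ represents the true predictor, $\xi'$ a competitor, and $U$ a factor common to all covariates.

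**THEOREM 1.** *Assume (A1), and fix $s_1$, $s_2$, $0<\Delta<M^2$, and $\epsilon\in(0,1)$. Then $0<C(\Delta)\le(\Delta/M^2)\log2$. Over the laws satisfying (A2) and (A3), selection is*

*(a) possible if $\log p\le(1-\epsilon)\,nC(\Delta)$;*

*(b) impossible if $\log p_2\ge(1+\epsilon)\,nC(\Delta)$.*

The two bounds meet whenever $\log p_2\sim\log p$. The exponent does not involve $s_1$, $s_2$, or $d$. Thus, in the worst case, finding several unknown smooth components is no harder than finding one linear covariate.

For weak signals the threshold is explicit. We now let $s_1$, $s_2$, $\Delta$, and $\tau$ depend on $n$, subject to

$$s_1^{1+1/d}\Delta^{-1/(2d)}+s\log(2+s/\Delta)=o(n\Delta). \tag{4}$$

**THEOREM 2.** *Assume (A1), (4), $\tau\to0$, and $\Delta=o(\tau^2)$, and fix $\epsilon\in(0,1)$. Over the laws satisfying (A2) and (A4), selection is*

*(a) possible if $\log p\le(1-\epsilon)\,n\Delta/4$;*

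*(b) impossible if $\log p_2\ge(1+\epsilon)\,n\Delta/4$.*

For bounded $s$ with $s_1\ge1$, condition (4) says that $n\Delta\gg n^{1/(2d+1)}$. The theorem then covers critical dimensions in the range $n^{1/(2d+1)}\ll\log p\ll n$.

The method also gives the exact threshold under the more familiar sparse Riesz and minimum signal conditions. For $m$ as in (1), write $\|m\|_*^2=c^2+\sum_j\|\alpha_j\|_{L_2[0,1]}^2+\sum_j\beta_j^2$. The *size* of a component is $\|\alpha_j\|_{L_2[0,1]}$ or $|\beta_j|$.

**COROLLARY 1.** *Assume (A1), and fix $s_1$, $s_2$, $0<\kappa<\omega(0)$, and $\epsilon\in(0,1)$. Let $b_n\to0$ and $n^{d/(2d+1)}b_n\to\infty$. Consider the laws satisfying (A2) in which every component in $S$ has size at least $b_n$ and*

$$E\{\omega(m_0)(m-m_0)^2\}\ge\kappa\|m-m_0\|_*^2 \tag{5}$$

*for all admissible $T$ and $m\in\mathcal H_T$. Selection is possible if $\log p\le(1-\epsilon)n\kappa b_n^2/2$, and impossible if $\log p_2\ge(1+\epsilon)n\kappa b_n^2/2$.*

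The converse in Corollary 1 uses independent covariates. For a given $\kappa$, no form of dependence lowers the threshold.

### 2.2. Fixed Designs with Gaussian Errors

Condition (4) confines Theorem 2 to very high dimensions. With Gaussian errors, we can also cover polynomial $p$ and much larger $s$.

Let $\mathbf Y\sim N(\mu_0,I_n)$. Let $\mathcal E_1,\dots,\mathcal E_p$ be known subspaces of $\mathbb R^n$ of dimension at most $K$, spanned for instance by single columns or by spline blocks. Put $\mathcal E_T=\mathcal E_0+\sum_{j\in T}\mathcal E_j$, where $\mathcal E_0$ is any known subspace.

(A5) The mean $\mu_0$ lies in $\mathcal E_S$, where $|S|=s$ is known. Moreover, $\mathrm{dist}^2(\mu_0,\mathcal E_T)\ge n\Delta|S\setminus T|$ whenever $|T|=s$.

**THEOREM 3.** *Let $p\to\infty$ and $K+\log s=o(\log p)$, and fix $\epsilon\in(0,1)$.*

*(a) If $\log p\le(1-\epsilon)n\Delta/4$, a randomized selector recovers $S$ with probability tending to one, uniformly over all subspaces and means satisfying (A5).*

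*(b) Suppose $\log p\ge(1+\epsilon)n\Delta/4$, $\log p=o(n)$, and $s\le n/2$. Then there are designs with $K=1$ for which selection is impossible over the means satisfying (A5).*

### 2.3. Tuning Parameters and Implementation

The classes of laws shrink as $\Delta$ grows, so the true margin need not be known. In Theorem 2, for example, one may run the selector with $\Delta=4\log p/\{(1-\epsilon)n\}$, provided that this value satisfies (4). The other tuning constants are given in the proof of Proposition A.1. They do not depend on the law of the covariates.

The update rule for Theorem 2 is an explicit mixture of rules of the form (2). The rule for Theorem 1 is assembled from finitely many convex–concave problems that do not involve $n$ or $p$. Like best subset selection, Step 1 enumerates up to $p^s$ models.

## 3. COMPARISON WITH PENALIZED ESTIMATORS

Take the identity link, $V\equiv1$, $\mathcal Y=\mathbb R$, and $p_1=0$. Consider the global minimizers of

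$$\sum_{i=1}^n(Y_i-c-X_i^{\mathrm T}\beta)^2+\sum_{j=1}^p\mathrm{pen}(|\beta_j|), \tag{6}$$

possibly subject to a bound on the number of nonzero coefficients. The penalty may be any nondecreasing real function, and both the penalty and the bound may depend on the data. This family includes the LASSO, the usual folded concave estimators, and best subset selection with any choice of size.

**THEOREM 4.** *Suppose $\tau\to0$, $\Delta=o(\tau^2)$, $n\Delta\to\infty$, and $\log p\ge(1+\epsilon)n\Delta/8$ for a fixed $\epsilon>0$. There are laws satisfying (A2) and (A4), with standard normal errors and $|S|=1$, under which no minimizer of (6) has support $S$, with probability tending to one.*

In this example the irrelevant covariates are independent perturbations of the relevant one, and one of them fits better by chance. The likelihood is correctly specified, and knowing $|S|$ does not help. When (4) holds and $\log p/(n\Delta)$ converges to a number in $(1/8,1/4)$, every estimator of the form (6) fails while the selector of Section 2.1 succeeds.

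## 4. CONCLUDING REMARKS

We have located the worst-case dimension limit for selection in the GAPLM when the bounded covariates are restricted only by an identifiability margin. Two conditional moments of the response suffice to reach the limit, but minimizing a penalized criterion of the form (6) does not.

Several questions remain. Our selectors are exhaustive, and we make no claim about fast algorithms. We have no closed form for $C(\Delta)$, and our converses do not match the upper bounds when $\log p_1$ is much larger than $\log p_2$. The exact threshold under the margin condition is also left open when (4) fails, apart from the Gaussian case in Theorem 3.

## REFERENCES

Audibert, J.-Y. (2009) Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37, 1591–1646.

Butucea, C., M. Ndaoud, N. Stepanova, & A. Tsybakov (2018) Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

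Butucea, C. & N. Stepanova (2017) Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics* 11, 2321–2357.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Cesa-Bianchi, N. & G. Lugosi (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Fan, K. (1953) Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Gallager, R. (1968) *Information Theory and Reliable Communication*. Wiley.

Gao, M. & B. Aragam (2025) Optimality and computational barriers in variable selection under dependence. Preprint.

Gao, M., W.M. Tai, & B. Aragam (2023) Optimal neighbourhood selection in structural equation models. Preprint.

Guo, Y., Z. Zhu, & J. Fan (2020) Best subset selection is robust against design dependence. Preprint.

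Huang, J., J.L. Horowitz, & F. Wei (2010) Variable selection in nonparametric additive models. *Annals of Statistics* 38, 2282–2313.

Ji, P. & J. Jin (2012) UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics* 40, 73–103.

Jin, Y., Y.-H. Kim, & B. Rao (2011) Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory* 57, 7877–7892.

Lattimore, T. & A. György (2021) Mirror descent and the information ratio. *Proceedings of the Conference on Learning Theory*.

Lian, H. & H. Liang (2013) Generalized additive partial linear models with high-dimensional covariates. *Econometric Theory* 29, 1136–1161.

Lugosi, G. & S. Mendelson (2020) Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* 22, 925–965.

Scarlett, J. & V. Cevher (2017) Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Transactions on Information Theory* 63, 593–620.

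Shen, X., W. Pan, & Y. Zhu (2012) Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association* 107, 223–232.

van der Vaart, A. & J. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer-Verlag.

Verdú, S. & T.S. Han (1994) A general formula for channel capacity. *IEEE Transactions on Information Theory* 40, 1147–1157.

Wahl, M. (2014) Variable selection in high-dimensional additive models based on norms of projections. Preprint, arXiv:1406.0052.

Wainwright, M. (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* 55, 5728–5741.

Wang, L., X. Liu, H. Liang, & R. Carroll (2011) Estimation and variable selection for generalized additive partial linear models. *Annals of Statistics* 39, 1827–1851.

Xu, Y. & A. Zeevi (2023) Bayesian design principles for frequentist sequential learning. *Proceedings of the International Conference on Machine Learning*.

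## APPENDIX

We first reduce consistency of the selector to an inequality for one observation, and then prove the theorems in order. Two published results are used.

- **Entropy** (van der Vaart and Wellner, 1996, Thm. 2.7.1). The logarithm of the sup-norm $\delta$-covering number of a Hölder ball of order $d$ on $[0,1]$ is $O(\delta^{-1/d})$.
- **Minimax** (Fan, 1953). Let $f(x,y)$ be real valued, convex and lower semicontinuous in $x$ on a compact convex Hausdorff set, and concave in $y$ on a convex set. Then $\min_x\sup_yf=\sup_y\min_xf$.

### A.1. Preliminary Results

For $\rho>0$, put $\ell_\rho(z)=(1-z^{-\rho})/\rho$. This function is concave and is at most $\log z$.

We say that an update rule has *gain* $G$, a bounded function on $I^2$, if there are constants $\rho,\delta_0,L>0$ such that

$$\int\ell_\rho\{\Lambda_\nu(x,y)\}\,F(dy)\ \ge\ \int G(x_0,x')\,\nu(dx')-L(x-x_0)^2 \tag{A.1}$$

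for every $\nu$, every $x$ in its support, every $x_0\in I$ with $|x-x_0|\le\delta_0$, and every $F\in\mathcal F(x_0)$.

**PROPOSITION A.1.** *Assume (A1). Fix a rule with gain $G$ and constants $\epsilon\in(0,1)$, $\psi\ge0$, and $c_0>0$. Let $R=R_n>0$ be bounded and satisfy (4) in place of $\Delta$, and suppose that $\log p\le(1-\epsilon)nR$. Let $\mathcal H'_T\subseteq\mathcal H_T$ be given classes, which may depend on $n$.*

*Then selection is possible over the laws that satisfy (A2) with $m_0\in\mathcal H'_S$ and, for all admissible $T$ and $m\in\mathcal H_T'$,*

*(i) $EG(m_0,m)\ge R\{(1+\psi)|S\setminus T|-\psi\}$ if $|T|=|S|$;*

*(ii) $E(m-m_0)^2\ge c_0R$ if $|T|\le|S|$ and $T\ne S$.*

**Proof.** Use the selector of Section 2.1, with nets of the classes $\mathcal H'_T$ and with

$$n_1=\lceil(1-\epsilon/8)n\rceil,\qquad \chi=\frac{\epsilon}{8(1+\psi)},\qquad a=\frac{c_0R}{4}\min_I(h')^2 .$$

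Take $\delta$ to be a constant multiple of $\sqrt R$, small enough that $\delta\le\delta_0$, $L\delta^2\le\epsilon R/8$, and $\delta^2\max_I(h')^2\le a/2$.

The intercept and the linear coefficients are bounded by $M$. Covering each component separately and using (4) gives

$$H:=\max_T\log|\mathcal N_T|=O\{s_1(s_1/\delta)^{1/d}+s\log(2+s/\delta)\}=o(nR).$$

Fix $m^*\in\mathcal N_S$ with $\|m^*-m_0\|_\infty\le\delta$.

*Step 1. The list contains $S$.* Fix $A\subsetneq S$, put $r=|S\setminus A|$, and consider the run with $k=|S|$. Write

$$\Lambda_i=\Lambda_{\nu_i}(m^*(Z_i),Y_i),\qquad g_i=\sum_{(T,m)\in\Theta}\pi_{i-1}(T,m)\,EG(m_0,m)-L\delta^2 .$$

The quantity $g_i$ is determined by the first $i-1$ observations. Apply (A.1) conditionally on these observations and on $Z_i$, and then integrate over $Z_i$. This gives

$$E(\Lambda_i^{-\rho}\mid\text{past})\le1-\rho g_i\le\exp(-\rho g_i).$$

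Hence $\exp\{\rho\sum_i(g_i-\log\Lambda_i)\}$ has expectation at most one.

Because $\pi_{n_1}(S,m^*)\le1$, for large $n$ we always have

$$\sum_i\log\Lambda_i\le\log|\Theta|\le r\log p+H\le(1-7\epsilon/8)\,nrR.$$

Suppose that $A$ nominates no member of $S$. Then the time average of $\sum\pi_{i-1}(T,m)|S\setminus T|$ is at least $r(1-\chi)$. By (i) and $r\ge1$,

$$\sum_ig_i\ge n_1R\{(1+\psi)r(1-\chi)-\psi-\epsilon/8\}\ge(1-3\epsilon/8)\,nrR .$$

By Markov's inequality, this event has probability at most $\exp(-\rho\epsilon nrR/2)$. The sum of these bounds over all $A\subsetneq S$ is at most

$$\{1+\exp(-\rho\epsilon nR/2)\}^s-1\to0 .$$

Outside these events, every proper subset of $S$ nominates a member of $S$, so $S$ is listed.

*Step 2. Validation chooses $S$.* A set nominates at most $s/\chi$ covariates. The logarithm of the number of candidates is therefore at most

$$\log(s+1)+s\log(s/\chi)+H=o(nR).$$

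Condition on the first $n_1$ observations, and write $e(m)=E\{h(m)-h(m_0)\}^2$, so that $e(m^*)\le a/2$. The variable

$$\{Y-h(m)\}^2-\{Y-h(m^*)\}^2=\{h(m^*)-h(m)\}\{2Y-h(m)-h(m^*)\}$$

has mean at least $e(m)-a/2$. Its variance is at most $c_1\{e(m)+a\}$, where $c_1$ depends only on $h$, $V$, and $M$.

Use blocks of length $\lceil16c_1/a\rceil$, and let $B$ be the largest odd number of blocks available. Then $B$ is at least a constant multiple of $nR$. By Chebyshev's inequality, each block average exceeds $e(m)/2-a$ with probability at least $3/4$. By Hoeffding's inequality,

$$D(m,m^*)>e(m)/2-a$$

except with probability $\exp(-B/8)$. With probability tending to one, this holds for all candidates at once.

On that event, $D(m^*,m)=-D(m,m^*)<a$ for every candidate, so $(S,m^*)$ is acceptable. If $|T|\le|S|$ and $T\neq S$, then (ii) gives $e(m)\ge4a$. Hence $D(m,m^*)>a$, and $(T,m)$ is not acceptable. Thus $\hat S=S$. All the bounds are uniform over the class. ■

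**LEMMA A.1.** *There is an absolute constant $c_2$ with the following property. Let $0<\gamma\le1/4$, and let $\nu$ be any probability on $I$. In the notation of (2), suppose that $|t|\le\gamma$ at $x$ and on the support of $\nu$. If $EY=\mu$ and $E(Y-\bar\mu)^2\le\sigma^2$, then $\Lambda^\sigma_\nu(x,\cdot)$ is positive and*

$$E\,\ell_\gamma\{\Lambda^\sigma_\nu(x,Y)\}\ge\Big(\frac14-c_2\gamma\Big)\int\frac{\{h(x)-h(x')\}^2}{\sigma^2}\,\nu(dx')-\frac{\{h(x)-\mu\}^2}{\gamma\sigma^2}.$$

**Proof.** Let $q(u)=1+u+u^2/3$, which is at least $1/4$. The function $\log q(u)-u+u^2/6$ vanishes at zero and has derivative $u^3/\{9q(u)\}$. Therefore

$$\log q(u)\ge u-u^2/6\quad\text{for all real }u.$$

Also $|\log q(u)|+|1/q(u)-1|=O(|u|)$, because both functions have bounded derivatives.

Put $u=t\tilde y$, $\zeta=-7(t^2-v)/12$, $Q=q(u)+\zeta$, and $N=1+v\tilde y^2/3$. Then $\Lambda^\sigma_\nu=Q/N$. Since $|\zeta|\le1/16$, we have $Q\ge3/16$ and $2\gamma\log Q\ge-1$. Combine the three inequalities

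$$(N/Q)^\gamma\le\frac{N^{2\gamma}+Q^{-2\gamma}}2,\qquad N^{2\gamma}\le1+2\gamma(N-1),\qquad \exp(-z)\le1-z+z^2\quad(z\ge-1)$$

to obtain

$$\ell_\gamma(Q/N)\ge\log Q-(N-1)-2\gamma\log^2Q .$$

Writing $\log Q=\log q(u)+\log\{1+\zeta/q(u)\}$, we find, with absolute constants,

$$\log Q\ge u-u^2/6+\zeta-O\{|\zeta|(|u|+|\zeta|)\},\qquad\log^2Q=O(u^2+\zeta^2).$$

Now $Eu^2\le t^2$, $E|u|\le\gamma$, $E(N-1)\le v/3$, and $|\zeta|\le\min(t^2+v,\gamma)$. Moreover,

$$Eu=t^2+\frac{t\{\mu-h(x)\}}{\sigma}\ge(1-\gamma)t^2-\frac{\{h(x)-\mu\}^2}{\gamma\sigma^2}.$$

The leading terms add up to

$$t^2-\frac{t^2}6-\frac v3-\frac7{12}(t^2-v)=\frac{t^2+v}4,$$

and the remainders are $O\{\gamma(t^2+v)\}$. Finally, $t^2+v$ equals the integral in the statement. ■

**LEMMA A.2.** *Under (A1), for every $\epsilon\in(0,1)$ there are $\tau_0\in(0,2M]$ and an update rule with gain*

$$G(x_0,x')=\frac{1-\epsilon}4\,\omega(x_0)\min\{(x_0-x')^2,\tau_0^2\}.$$

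**Proof.** Fix $\gamma\le1/4$ with $c_2\gamma<1/4$. Choose $\sigma_*$ so large that Lemma A.1 applies to $\Lambda_\nu^{\sigma_*}$ for all $\nu$, all $x,x_0\in I$, and all $F\in\mathcal F(x_0)$.

Next partition $I$ by a grid of mesh $l$ with a uniformly distributed shift. Let $J$ be the cell containing $x$, and put

$$\nu_J=\nu(\cdot\mid J),\qquad\sigma_J^2=(1+\gamma)\sup_JV\circ h .$$

By uniform continuity and positivity, we can choose $l$ so small that two properties hold whenever $|x-x_0|\le l$. First, Lemma A.1 applies to $\Lambda_{\nu_J}^{\sigma_J}$ for every $F\in\mathcal F(x_0)$. Second, for $x'\in J$,

$$\{h(x)-h(x')\}^2/\sigma_J^2\ge(1-2\gamma)\,\omega(x_0)(x-x')^2 .$$

Define

$$\Lambda_\nu(x,y)=\gamma\,\Lambda_\nu^{\sigma_*}(x,y)+(1-\gamma)\,E_{\mathrm{shift}}\,\Lambda^{\sigma_J}_{\nu_J}(x,y).$$

The update within a cell preserves the mass of that cell, so this is an update rule.

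We have $\nu_J\ge\nu$ on $J$, and $x'$ falls in $J$ with probability $(1-|x-x'|/l)_+$. By concavity and Lemma A.1, the left side of (A.1) with $\rho=\gamma$ is at least $\int k(x-x')\,\nu(dx')-L_1(x-x_0)^2$, where

$$k(z)=\{c_\gamma\,\omega(x_0)(1-|z|/l)_++c_3\}z^2,\qquad c_\gamma=(1-\gamma)(1-2\gamma)(1/4-c_2\gamma),$$

and $c_3$ and $L_1$ are positive constants.

Choose $\tau_0$ with $\tau_0^2\max_I\omega\le c_3\gamma^2l^2$. Treating $|z|\le\gamma l$ and $|z|>\gamma l$ separately gives

$$k(z)\ge(1-\gamma)c_\gamma\,\omega(x_0)\min(z^2,\tau_0^2).$$

Because $z\mapsto\min(|z|,\tau_0)$ is 1-Lipschitz,

$$\min\{(x-x')^2,\tau_0^2\}\ge(1-\gamma)\min\{(x_0-x')^2,\tau_0^2\}-(x-x_0)^2/\gamma .$$

This proves (A.1) with $\delta_0=l$, provided that $\gamma$ was chosen with $(1-\gamma)^2c_\gamma\ge(1-\epsilon)/4$. ■

**LEMMA A.3.** *Let $\mathbb P_1,\dots,\mathbb P_N$ be laws of the data, possibly augmented by latent variables, with distinct true supports $S_j$. If each $\mathbb P_j$ is absolutely continuous with respect to a probability $\mathbb Q$, then for every selector and every $z$,*

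$$\min_j\mathbb P_j(\hat S=S_j)\le\max_j\mathbb P_j\Big(\log\frac{d\mathbb P_j}{d\mathbb Q}>z\Big)+\frac{\exp(z)}N .$$

**Proof.** We have $\mathbb P_j(\hat S=S_j)\le\mathbb P_j(\log d\mathbb P_j/d\mathbb Q>z)+\exp(z)\,\mathbb Q(\hat S=S_j)$. Average over $j$, noting that the events $\{\hat S=S_j\}$ are disjoint. ■

### A.2. Proof of Theorem 1

Let $\mathcal P_0$ be the set of laws of $(\xi,Y)$ on $I\times\mathcal Y$ with $\mathcal L(Y\mid\xi)\in\mathcal F(\xi)$. For a law $P$ on $I\times\mathcal Y$ and a probability $\nu$ on $I$, put

$$J(P,\nu)=\mathrm{KL}(P\,\|\,\nu\otimes P_Y).$$

The cost of a configuration is the average over $U$ of $J\{\mathcal L(\xi,Y\mid U),\mathcal L(\xi'\mid U)\}$.

*Step 1. Bounds on $C(\Delta)$.* Take $\gamma$ and $\sigma_*$ as in the proof of Lemma A.2. The function $\Lambda_\nu^{\sigma_*}$ integrates to one under $\nu\otimes P_Y$. For $P\in\mathcal P_0$, the variational inequality for relative entropy therefore gives

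$$J(P,\nu)\ge E_P\log\Lambda_\nu^{\sigma_*}\ge E_P\,\ell_\gamma(\Lambda_\nu^{\sigma_*}).$$

By Lemma A.1, every cost is at least a fixed positive multiple of $E(\xi-\xi')^2$. The identity map belongs to $\Phi$, so $C(\Delta)>0$.

Now let $U$ be constant, and let $\xi$ and $\xi'$ be independent and uniform on $\{-M,M\}$. The cost is at most $\log2$, and the minimum in (3) equals $M^2$. Use this configuration with probability $\Delta/M^2$, and use $\xi=\xi'=0$ otherwise. This gives $C(\Delta)\le(\Delta/M^2)\log2$.

*Step 2. A dual inequality.* To each configuration of finite cost associate its cost and the convex quadratic function $q(\phi)=E\{\xi-\phi(\xi')\}^2$. These pairs form a convex set, because configurations can be mixed by enlarging $U$.

The constraint function $\min_\phi q(\phi)$ is concave on this set. It exceeds $\Delta$ at the two-point configuration of Step 1. Lagrange duality therefore provides $\lambda\ge0$ such that, for every configuration,

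$$\lambda\min_\phi q(\phi)-\text{cost}\le\Psi:=\lambda\Delta-C(\Delta).$$

Since $\Phi$ is compact and convex, the minimax theorem yields one $\phi$ that works for all configurations. Taking $U$ constant, we obtain

$$J(P,\nu)\ge\lambda E_P\int\{\xi-\phi(x')\}^2\,\nu(dx')-\Psi\qquad\text{for all }P\in\mathcal P_0\text{ and all }\nu. \tag{A.2}$$

The choice $\xi=\xi'=0$ shows that $\Psi\ge0$.

*Step 3. Stability.* Let $\mathcal P_\delta$ be the set of laws of $(\xi,Y)$ on $I\times\mathcal Y$ that admit a coupling with a variable $\xi_0$ such that $|\xi-\xi_0|\le\delta$ and $\mathcal L(\xi_0,Y)\in\mathcal P_0$.

Membership in $\mathcal P_0$ means that, for all continuous $f\ge0$,

$$E[f(\xi_0)\{Y-h(\xi_0)\}]=0,\qquad E[f(\xi_0)\{Y-h(\xi_0)\}^2]\le E[f(\xi_0)V(h(\xi_0))].$$

These conditions bound $EY^2$. They survive weak limits, by uniform integrability and Fatou's lemma. Thus the sets $\mathcal P_\delta$ are convex and weakly compact, and they decrease to $\mathcal P_0$ as $\delta\downarrow0$.

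Fix $\eta\in(0,1)$. The left side of (A.2) is jointly lower semicontinuous in $(P,\nu)$, and the right side is continuous. By compactness, there is $\delta_0\in(0,\eta]$ such that (A.2) holds on $\mathcal P_{2\delta_0}$ with $\Psi+\eta$ in place of $\Psi$.

*Step 4. The update rule.* Let $x\mapsto[x]$ be a rounding of $I$ to a finite set $\mathcal X\subset I$ with $|[x]-x|\le\delta_0$. Let $\mathcal P'$ be the compact convex set of $P\in\mathcal P_{2\delta_0}$ under which $\xi\in\mathcal X$.

Fix a strictly positive probability $\tilde\nu$ on $\mathcal X$. Consider the probability kernels $k(\cdot\mid y)$ on $\mathcal X$ that are continuous in $y$ and bounded away from zero. For $P\in\mathcal P'$,

$$\sup_kE_P\log\frac{k(\xi\mid Y)}{\tilde\nu(\xi)}=J(P,\tilde\nu).$$

Indeed, the conditional law of $\xi$ given $Y$ maximizes the expectation among all kernels. Its value is approached by approximating that law in $L_1(P_Y)$ by continuous kernels and mixing in a small uniform component.

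The expectation is continuous and affine in $P$, and concave in $k$. By Step 3 and the minimax theorem, there is a single kernel $k_{\tilde\nu}$ such that

$$E_P\log\frac{k_{\tilde\nu}(\xi\mid Y)}{\tilde\nu(\xi)}\ge\lambda E_P\int\{\xi-\phi(x')\}^2\,\tilde\nu(dx')-\Psi-2\eta\qquad\text{for all }P\in\mathcal P'. \tag{A.3}$$

By compactness of the simplex, there is a finite list of strictly positive probabilities on $\mathcal X$ such that every probability $\nu'$ on $\mathcal X$ satisfies $\nu'\le\exp(\eta)\tilde\nu$ for some listed $\tilde\nu$. Given $\nu$, let $\nu'$ be its image under rounding, and take the first such $\tilde\nu$. Define

$$\Lambda_\nu(x,y)\ \propto\ k_{\tilde\nu}([x]\mid y)/\tilde\nu([x]),$$

normalized to integrate to one under $\nu$.

The normalizing constant is at most $\exp(\eta)$. Only finitely many kernels occur, so $\log\Lambda_\nu$ is uniformly bounded. Hence $\ell_\rho(\Lambda_\nu)\ge\log\Lambda_\nu-\eta$ for a small enough $\rho$.

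Suppose $|x-x_0|\le\delta_0$ and $F\in\mathcal F(x_0)$. The law with $\xi=[x]$ and $Y\sim F$ belongs to $\mathcal P'$, so (A.3) applies to it. The total variation distance between $\tilde\nu$ and $\nu'$ is at most $\eta$, and $\delta_0\le\eta$. It follows that the rule has gain

$$G(x_0,x')=\lambda\{x_0-\phi(x')\}^2-\Psi',\qquad\Psi'=\Psi+c_4\eta,$$

where $c_4$ depends only on $\lambda$ and $M$.

*Step 5. Proof of (a).* If $m\in\mathcal H_T$, then $\phi\circ m\in\mathcal H_T$, because $\phi$ preserves $I$ and has slope at most one in absolute value. So (A3) gives

$$EG(m_0,m)\ge\lambda\Delta|S\setminus T|-\Psi'.$$

This is condition (i) of Proposition A.1, with $R=\lambda\Delta-\Psi'=C(\Delta)-c_4\eta$ and $\psi=\Psi'/R$. Condition (ii) follows directly from (A3). For small $\eta$ we have $R>0$ and $\log p\le(1-\epsilon/2)nR$, so the proposition applies.

*Step 6. Proof of (b).* Fix a configuration that is feasible in (3) and has cost below $(1+\epsilon/2)C(\Delta)$. For $j\le p_2$, define $P_j$ as follows.

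- Draw $(U,Y,\xi)$ from the configuration, and set $X_j=\xi/M$.
- Given these variables, draw $MX_k$, $k\ne j$, independently from $\mathcal L(\xi'\mid U)$.
- Let $W$ be uniform and independent of everything else.

The set $\mathcal F(\xi)$ is closed under mixtures, so (A2) holds with $m_0=MX_j$. The predictors based on $X_k$ alone are exactly the functions $\phi(MX_k)$ with $\phi\in\Phi$, and for $k\ne j$ they satisfy (A3) by feasibility. A predictor that is constant or based on a coordinate of $W$ has squared error at least $\mathrm{Var}(\xi)\ge\Delta$. Hence (A3) holds.

Let $Q$ keep the law of $(U,Y,W)$ and draw every $MX_k$ independently from $\mathcal L(\xi'\mid U)$. Under $P_j$, the law of $\log dP_j/dQ$ does not depend on $j$ or $n$, and its mean is the cost. Apply Lemma A.3 to the $n$-fold products, with $z=(1+\epsilon/2)nC(\Delta)$. The first term tends to zero by the law of large numbers, and the second by the assumption on $p_2$. ■

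### A.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** For (a), take the rule of Lemma A.2 with $\epsilon/2$ in place of $\epsilon$. Eventually $\tau\le\tau_0$. Then (A4) gives conditions (i) and (ii) of Proposition A.1, with $R=(1-\epsilon/2)\Delta/4$ and $\psi=0$. Since $\log p\le(1-\epsilon/2)nR$, the proposition applies.

For (b), fix $\eta>0$ with $(1+\eta)^2<1+\epsilon/2$. If $\mathcal Y=\mathbb R$, let $F_x$ be normal with mean $h(x)$ and variance $V(h(0))/(1+\eta)$. Otherwise let $F_x$ be the member of the exponential family in (A1) with mean $h(x)$. In both cases $F_x\in\mathcal F(x)$ for $x$ near zero. A second-order expansion of the cumulant function gives, as $x,x'\to0$,

$$\mathrm{KL}(F_x\|F_{x'})\le\{1+\eta+o(1)\}\frac{\omega(0)(x-x')^2}2,\qquad\mathrm{Var}_{F_x}\Big(\log\frac{dF_x}{dF_{x'}}\Big)=O\{(x-x')^2\}. \tag{A.4}$$

Define $u>0$ by $u^2=(1+\eta)\Delta/\{2\omega(0)\}$. Let $U$ be uniform on $\{-1/2,1/2\}$, let $\zeta_1,\zeta_2,\dots$ be random signs, and let $W$ be uniform, all independently. Set $X_k=U+\sqrt u\,\zeta_k$. Under $P_j$, let $Y\sim F_{m_0}$ given the covariates, where

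$$m_0=\sqrt u\,X_j=\sqrt u\,U+u\zeta_j .$$

We check (A4). For $k\ne j$ and all $c$ and $\beta$,

$$E(m_0-c-\beta X_k)^2\ge u^2+\frac{(\beta-\sqrt u)^2}4+\beta^2u\ge u^2+\frac{u^2}{1+4u}. \tag{A.5}$$

If $\Xi$ is a function of a variable that is uniform on at most eight points, then

$$E\min(\Xi^2,\tau^2)\ge\min(E\Xi^2,\tau^2/8). \tag{A.6}$$

Because $\omega(m_0)\to\omega(0)$ and $\Delta=o(\tau^2)$, these two bounds give (A4) for the linear competitors when $n$ is large. For a competitor that is constant or based on $W$, apply (A.6) conditionally on $W$ and use $\mathrm{Var}(m_0)\ge u/4\gg\Delta$.

Let $Q$ have the same covariate law, with $Y\sim F_{\sqrt uU}$. By (A.4), the log likelihood ratio of the sample has mean at most $\{(1+\eta)^2+o(1)\}n\Delta/4$ and variance $O(n\Delta)$ under $P_j$. Condition (4) implies $n\Delta\to\infty$. Chebyshev's inequality and Lemma A.3, with $z=(1+\epsilon/2)n\Delta/4$, finish the proof. ■

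**Proof of Corollary 1.** Let $\mathcal H'_T$ consist of the $m\in\mathcal H_T$ whose components in $T$ all have size at least $b_n$. For $m\in\mathcal H'_T$ with $|T|=|S|$,

$$\|m-m_0\|_*^2\ge2b_n^2|S\setminus T|.$$

Take the rule of Lemma A.2 with $\epsilon/2$, and put $R=(1-\epsilon/2)\kappa b_n^2/2$ and $\psi=0$. If $\|m-m_0\|_\infty\le\tau_0$, the truncation is inactive, and (5) gives condition (i) of Proposition A.1.

Suppose instead that $\|m-m_0\|_\infty>\tau_0$. The difference involves at most $2s$ covariates. By the Arzelà–Ascoli theorem, $\|m-m_0\|_*$ is then bounded below by a positive constant. Also $\min(z^2,\tau_0^2)\ge\tau_0^2z^2/(4M^2)$ for $|z|\le2M$. By (5), $EG(m_0,m)$ is bounded below by a positive constant, which eventually exceeds $sR$. So (i) holds in both cases.

Condition (ii) follows from (5), and (4) follows from the assumption on $b_n$. Hence selection is possible.

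For the converse, choose $\kappa'\in(\kappa,\omega(0))$ and $\eta>0$ with $(1+\eta)\kappa'<(1+\epsilon/2)\kappa$. Let $X_k=\{\kappa'/\omega(0)\}^{1/2}\zeta_k$, let $W$ be independent and uniform, and let $Y\sim F_{b_nX_j}$ under $P_j$. By independence, (5) holds for large $n$. Take $Y\sim F_0$ under $Q$, and apply (A.4), Chebyshev's inequality, and Lemma A.3 with $z=(1+\epsilon/2)n\kappa b_n^2/2$. ■

### A.4. Proof of Theorem 3

We begin with a standard bound. Let $\mu$ lie in a union of $N$ subspaces of dimension at most $k$. Let $\tilde\mu$ be the least squares fit over this union to $\mu+\gamma^{-1/2}\varepsilon$, where $\varepsilon$ is standard normal.

The least squares inequality gives $\|\tilde\mu-\mu\|\le2\gamma^{-1/2}\max\|\Pi\varepsilon\|$. Here $\Pi$ ranges over the projections onto the $N$ sums of a fixed subspace containing $\mu$ with one member of the union. By Gaussian concentration, with probability at least $1-\exp(-z)$,

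$$\|\tilde\mu-\mu\|^2\le16(k+\log N+z)/\gamma . \tag{A.7}$$

**Proof of (a).** Add an independent Brownian bridge to $t\mathbf Y$. This produces $\mathbf Y_t=t\mu_0+\mathbf B_t$ for $0\le t\le1$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^n$. Fix a small $\gamma>0$, depending only on $\epsilon$. The three steps use the increments over $[0,\gamma]$, $[\gamma,1-\gamma]$, and $[1-\gamma,1]$, respectively.

Each construction is carried out for every set $A$ with $r=s-|A|\ge1$. The probability bounds refer to $A\subsetneq S$. For $T\supset A$ of size $s$, let $\mathcal E'_T$ be the projection of $\mathcal E_T$ onto $\mathcal E_A^\perp$, and let $\mu_A$ be the projection of $\mu_0$. Then $\dim\mathcal E'_T\le rK$ and $\mathrm{dist}(\mu_A,\mathcal E'_T)=\mathrm{dist}(\mu_0,\mathcal E_T)$.

*Step 1. Local nets.* Let $\tilde\mu$ be the least squares fit to $\mathbf Y_\gamma/\gamma$ over $\bigcup_T\mathcal E'_T$. By (A.7), for large $p$,

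$$\|\tilde\mu-\mu_A\|^2\le48\,r\log p/\gamma$$

except with probability $p^{-r}$.

For each $T$, take a minimal $\gamma\sqrt{r\log p}$-net of the part of $\mathcal E'_T$ within this distance of $\tilde\mu$. Let $\Theta$ be the collection of net points, each labeled by its set $T$. A volume bound and $K=o(\log p)$ give $\log|\Theta|\le(1+\gamma)r\log p$ for large $p$. On the event above, some $\theta^*\in\Theta$ satisfies $\|\theta^*-\mu_A\|^2\le\gamma^2r\log p$.

*Step 2. Weighting.* For $\gamma\le t\le1-\gamma$, define

$$\pi_t(\theta)\propto\exp\Big\{\theta^{\mathrm T}(\mathbf Y_t-\mathbf Y_\gamma)-\frac{t-\gamma}2\|\theta\|^2-\frac14\int_\gamma^t\|\theta-\bar\theta_u\|^2du\Big\},\qquad\bar\theta_t=\sum_\theta\pi_t(\theta)\theta .$$

For each path, the integrals solve an ordinary differential equation with a bounded Lipschitz right side. The weights are therefore well defined and adapted.

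Put $x_t=\theta^*-\bar\theta_t$ and $v_t=\sum_\theta\pi_t(\theta)\|\theta-\bar\theta_t\|^2$. By Itô's formula, the logarithm of the normalizing constant has differential

$$\bar\theta_t^{\mathrm T}d\mathbf Y_t-\Big(\frac{\|\bar\theta_t\|^2}2+\frac{v_t}4\Big)dt .$$

Hence

$$d\log\pi_t(\theta^*)=x_t^{\mathrm T}d\mathbf B_t+\Big\{\frac{\|x_t\|^2+v_t}4+x_t^{\mathrm T}(\mu_A-\theta^*)\Big\}dt .$$

The last term in braces is at least $-\gamma\|x_t\|^2-\gamma r\log p/4$. By the exponential martingale inequality,

$$\int x_t^{\mathrm T}d\mathbf B_t\ge-\gamma\int\|x_t\|^2dt-\gamma r\log p$$

except with probability $p^{-2\gamma^2r}$.

The total increase of $\log\pi_t(\theta^*)$ is at most $\log|\Theta|$. Also $\|x_t\|^2+v_t=\sum_\theta\pi_t(\theta)\|\theta-\theta^*\|^2$. We conclude that

$$\Big(\frac14-2\gamma\Big)\int_\gamma^{1-\gamma}\sum_\theta\pi_t(\theta)\|\theta-\theta^*\|^2\,dt\le(1+3\gamma)\,r\log p . \tag{A.8}$$

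Say that $A$ nominates $j\notin A$ if the time average of $\pi_t(j\in T)$ is at least $\gamma$. By (A5), a point $\theta$ with label $T$ satisfies

$$\|\theta-\theta^*\|^2\ge(1-\gamma)n\Delta|S\setminus T|-\gamma r\log p .$$

If $A$ nominated no member of $S$, the left side of (A.8) would be at least

$$(1/4-2\gamma)(1-2\gamma)\{(1-\gamma)^2n\Delta-\gamma\log p\}\,r .$$

Since $n\Delta/4\ge\log p/(1-\epsilon)$, this contradicts (A.8) for small $\gamma$.

*Step 3. Validation.* Starting from $A$, add nominated covariates in all possible ways until the size is $s$. This gives at most $(s/\gamma)^r$ sets, and they do not depend on the last increment. If Steps 1 and 2 succeed for all proper subsets of $S$, then $S$ is among them.

Let $\hat S(A)$ be the listed set $T$ for which $\mathcal E'_T$ best fits $(\mathbf Y_1-\mathbf Y_{1-\gamma})/\gamma$. If the list is empty, take any superset of $A$ of size $s$. Apply (A.7) with $z=\gamma^2r\log p$, and use (A5) and $K+\log s=o(\log p)$. Except with probability $p^{-\gamma^2r}$, we get

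$$n\Delta\,|S\setminus\hat S(A)|\le17\gamma r\log p .$$

For small $\gamma$, this implies $|S\setminus\hat S(A)|<r/2$.

Call a set $T$ of size $s$ *stable* if $|T\setminus\hat S(A)|<|T\setminus A|/2$ for every $A\subsetneq T$. Summing the error probabilities, we see that $S$ is stable except with probability at most

$$3\{(1+p^{-\gamma^2})^s-1\}\to0 .$$

There is at most one stable set. Indeed, suppose that $T\ne T'$ are both stable, and take $A=T\cap T'$. The $r$-element set $\hat S(A)\setminus A$ would contain more than half of each of the disjoint $r$-element sets $T\setminus A$ and $T'\setminus A$, which is impossible. Reporting the stable set, when one exists, proves (a).

**Proof of (b).** Increasing $\Delta$ shrinks the class, so we may assume that $\log p=(1+\epsilon)n\Delta/4$. Put $N=p-s+1$ and $\mathcal E_0=\{0\}$.

Let $e_1,\dots,e_s$ be orthonormal. In their orthogonal complement, choose unit vectors $z_1,\dots,z_N$ whose pairwise inner products are uniformly $o(1)$. Normalized random sign vectors have this property with high probability, because $\log p=o(n)$ and $s\le n/2$.

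The columns of the design are $e_1,\dots,e_{s-1}$ and $x_j=ne_s+z_j$ for $j\le N$. The means are

$$\mu_j=\sqrt{sn\Delta}\sum_{i<s}e_i+ux_j,\qquad u^2=(1+\epsilon/2)\,n\Delta/2 .$$

A model that omits some $e_i$, $i<s$, is at squared distance at least $sn\Delta$ from $\mu_j$. Any other wrong model of size $s$ replaces $x_j$ by some $x_k$. Its squared distance from $\mu_j$ is

$$u^2\Big\{n^2+1-\frac{(n^2+z_j^{\mathrm T}z_k)^2}{n^2+1}\Big\}=\{2+o(1)\}u^2 .$$

Thus (A5) holds for large $n$.

Let $\mathbb Q=N(\mu_j-uz_j,I_n)$, which does not depend on $j$. Under the $j$th mean, the log likelihood ratio is distributed as $N(u^2/2,u^2)$. Since $\log N\sim\log p$, Lemma A.3 with $z=(1+3\epsilon/4)n\Delta/4$ completes the proof. ■

### A.5. Proof of Theorem 4

Define $u>0$ by $u^2=(1+\epsilon/2)\Delta$. With $U$ and $\zeta_k$ as in Section A.3, set

$$X_1=U,\qquad X_k=U+\sqrt u\,\zeta_k\quad(k\ge2),\qquad Y=\sqrt u\,X_1+\varepsilon,$$

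where $\varepsilon$ is an independent standard normal variable. As in (A.5), $E(m_0-c-\beta X_k)^2\ge u^2/(1+4u)$ for $k\ge2$. Together with (A.6), this verifies (A4) for large $n$.

From now on, $U$, $\zeta_k$, and $\varepsilon$ denote the sample vectors in $\mathbb R^n$. Consider only $N=\lfloor\exp\{(1+\epsilon)n\Delta/8\}\rfloor-1$ of the irrelevant covariates, so that $\log N=o(n)$.

By Chebyshev's inequality and the law of large numbers, at least $N/2$ of them satisfy

$$|\zeta_k^{\mathrm T}\mathbf 1|\le2\sqrt n,\qquad|\zeta_k^{\mathrm T}U|\le2\sqrt n,$$

with probability tending to one. By Hoeffding's inequality, $\max_{k\ne l}|\zeta_k^{\mathrm T}\zeta_l|/n=o_P(1)$. Conditionally on the design, the variables $\zeta_k^{\mathrm T}\varepsilon$ are therefore normal with variance $n$ and uniformly vanishing correlations. By Slepian's inequality, one of these $N/2$ covariates satisfies

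$$2\zeta_k^{\mathrm T}\varepsilon\ge\{2-o_P(1)\}\sqrt{2n\log N}=\{1-o_P(1)\}\,n\sqrt{(1+\epsilon)\Delta}. \tag{A.9}$$

Suppose that a minimizer of (6) has support $\{1\}$ and coefficient $\hat\beta$. The least squares slope on $X_1$ is $\sqrt u\{1+o_P(1)\}$. Because the penalty is a nondecreasing function of $|\beta_1|$, the coefficient $\hat\beta$ is positive and does not exceed this slope.

The residual vector is thus $\mathbf r=\varepsilon+c'\mathbf 1+c''U$ with $|c'|,|c''|\le1$, on an event that has probability tending to one and does not depend on the penalty. On this event, $\zeta_k^{\mathrm T}\mathbf r\ge\zeta_k^{\mathrm T}\varepsilon-4\sqrt n$.

Now move the coefficient $\hat\beta$ from $X_1$ to $X_k$. The penalty and the model size do not change. The residual sum of squares changes by

$$\hat\beta\sqrt u\,\big(n\hat\beta\sqrt u-2\zeta_k^{\mathrm T}\mathbf r\big).$$

Here $n\hat\beta\sqrt u\le\{1+o_P(1)\}\,n\sqrt{(1+\epsilon/2)\Delta}$, and $\sqrt n=o(n\sqrt\Delta)$. By (A.9), the change is negative with probability tending to one, which contradicts minimality. ■
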